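\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\fS{\mathfrak{S}}
\def\mR{\mathbb{R}}
\def\mZ{\mathbb{Z}}
\def\La{\Lambda}
\def\bra{\langle}
\def\ket{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A Quantum Girsanov Inequality and Size-Independent Error Bounds for Gaussian Linearization of Open Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\small This paper develops an error analysis for the Gaussian stochastic linearization of open quantum systems which have non-quadratic Hamiltonians and are linearly coupled to bosonic fields. For states with finite moments, we prove a counterpart of the entropy inequality that classically follows from Girsanov's theorem. If the residual of the linearization enters through field channels with a positive definite Ito matrix, then the growth rate of the relative entropy between the actual and linearized states is bounded by an explicitly weighted mean square of the residual. The constant is sharp and does not involve the number of modes. For networks with on-site nonlinearities, nonsingular noise and a bounded linearized covariance matrix, the error in any region is bounded by the residuals, with weights which decay exponentially in time and distance. We apply this to uniformly damped lattices of quantum Duffing oscillators with a small quartic coefficient $f$ and a Gaussian initial state. The relative entropy per site in every region, and the error in every covariance, are $O(f^2)$ uniformly in time and in the size of the lattice, and this order is optimal. For a single damped oscillator with nonsingular noise and any $f>0$, the linearization underestimates the steady-state second moment matrix, and misses the mean square position by a factor less than three.}

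\section{Introduction}

Open quantum systems with canonically commuting variables are described in the Heisenberg picture by quantum stochastic differential equations (QSDEs) \cite{P}. When the Hamiltonian is quadratic and the coupling to the fields is linear, Gaussian states remain Gaussian, and analysis and control design reduce to matrix computations \cite{JNP}. An anharmonic term destroys this reduction. For a network of many oscillators, the resulting master equation is also out of reach of direct numerical solution.

Vladimirov and Petersen \cite{VP} addressed this difficulty with a quantum version of stochastic linearization \cite{RS}. They replace the Hamiltonian by its mean square optimal quadratic approximation in a Gaussian state, which itself evolves according to the resulting linear QSDE. They left the error analysis of the method open. They also observed that one could instead minimize a weighted mean square of the residual in the drift, but did not settle on a weight matrix. The underlying question is whether a small residual implies that the Gaussian state is close to the actual one, and whether this remains so for long times and large networks.

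For classical diffusions, the link between residual and error is Girsanov's theorem \cite{G}. Adding a drift $u\,\rd t$ to a standard Wiener process costs $\frac12\int \bE|u|^2\rd t$ in relative entropy. This fact underlies the entropy interpretation of classical linearization \cite{BW} and minimax linear quadratic Gaussian control \cite{PJD}. The classical proof does not carry over to QSDEs, whose variables have no joint distribution on a path space.

Existing quantum estimates are of a different kind. The trace norm bound for local harmonic approximations in \cite{HRR} uses Duhamel's formula and grows with time and with the number of modes. Weak Kerr perturbations of Gaussian master equations are treated in \cite{KMHM} by Duhamel's formula and by perturbation of the fixed point. Quantum relative entropy is used in \cite{AC,GLW} to compare mean-field systems with product states.

The present paper establishes the link between residual and error for solutions with finite moments. Theorem~\ref{th:gir} is a quantum Girsanov inequality with an explicit complex weight matrix. It requires the residual to enter through channels with a positive definite Ito matrix, but does not require the nonlinearity to be small or bounded. Theorem~\ref{th:loc} localizes the inequality in networks with on-site nonlinearities, nonsingular noise and a bounded linearized covariance matrix. It needs neither symmetry, nor weak coupling between the sites, nor any mixing or propagation estimate for the nonlinear dynamics. Theorem~\ref{th:lat} deduces bounds, uniform in time and size, for uniformly damped lattices of weakly anharmonic Duffing oscillators. Theorem~\ref{th:one} gives the sign of the steady-state error and bounds its size, at any anharmonicity, for the example studied in \cite{VP}.

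The method is to write the quantum entropy balance as an average of a one-parameter family of identities, each of which has the classical form and lives in its own Hilbert space. The inner products are those familiar from integral representations of relative entropy \cite{LR}. We also use the logarithmic Sobolev inequality for Gaussian quantum states, which is essentially known \cite{KS,CM,DH}. The use of a hierarchy of marginal entropies is borrowed from the work of Lacker and coauthors on classical diffusions \cite{L,LL,LYZ}, and a classical hierarchy involving Fisher informations appears in \cite{W}. These arguments rely on conditional distributions, which we replace with orthogonal projections.

Section~\ref{sec:sys} introduces the systems and their linear models. Section~\ref{sec:bal} states the entropy balance, from which Sections~\ref{sec:gir} and~\ref{sec:loc} derive the global and local inequalities. Section~\ref{sec:duf} treats Duffing oscillators, and Section~\ref{sec:con} discusses the scope of the results. Three lemmas are proved in Appendices.

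\section{Open quantum systems and their linear models}\label{sec:sys}

Let $x:=(q_1,p_1,\ldots,q_\nu,p_\nu)^{\rT}$ be the vector of $n=2\nu$ positions and momenta on $L^2(\mR^\nu)$. It satisfies the canonical commutation relations (CCRs)
\[
 [x,x^{\rT}]=i\Theta,\qquad \Theta:=I_\nu\otimes\bJ,\qquad
 \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Any nonsingular CCR matrix reduces to this one by a linear change of variables. We write $X\circ Y:=(XY+YX)/2$ and
\[
 \pi:=-\Theta^{-1}x,\qquad \partial_aY:=i[\pi_a,Y].
\]
The $\partial_a$ are commuting derivations with $\partial_ax_b=\delta_{ab}$, and $i[Y,x]=\Theta\partial Y$. As in \cite{VP}, the system variables evolve according to
\begin{equation}\label{qsde}
 \rd X=\big(i[H,X]-(\Im M)\Theta^{-1}X\big)\rd t+B\rd W,\qquad
 \rd W\rd W^{\rT}=\Omega\rd t,
\end{equation}
where $B$ is real and $M:=B\Omega B^{\rT}\succcurlyeq0$ is the quantum diffusion matrix. We put $C:=\Re M$. The Ito matrix in \cite{VP} is $\Omega=I+iJ/2\succ0$, with $J:=\bJ\otimes I$, so that $M\succ0$ whenever $B$ has full row rank. The reduced density operator $\rho$ obeys the master equation $\dot\rho=\cG_*(\rho)$, where $\cG_*$ is the predual of
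\begin{equation}\label{gen}
 \cG(Y):=i[H,Y]+\sum_{a,b}M_{ab}\big(\pi_aY\pi_b-(\pi_a\pi_b)\circ Y\big).
\end{equation}
Only this equation will be used, and $M$ can be any positive semi-definite Hermitian matrix.

The Hamiltonian $H$ is a symmetric operator which maps the Schwartz space continuously into itself, for example, a polynomial in $x$. Let $\fS$ be the space of Schwartz operators \cite{KKW}, with the trace norms $\|N^kXN^k\|_1$, $k\geqslant0$, where $N:=1+x^{\rT}x$. A density operator belongs to $\fS$ if and only if all its moments are finite. A solution of the master equation is called \emph{regular} if it is a continuously differentiable curve of density operators in $\fS$. Expectation in the state $\rho$ is denoted by $\bE$.

A \emph{linear model} is specified by continuous functions $\beta(t)\in\mR^n$ and $R(t)=R(t)^{\rT}\in\mR^{n\times n}$. It has the same matrix $M$ and the Hamiltonian
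\[
 \widehat H:=\beta^{\rT}\xi+\xi^{\rT}R\xi/2,\qquad \xi:=x-\mu .
\]
Its state $\gamma(t)$ is Gaussian, with mean $\mu$ and quantum covariance matrix $S=\Sigma+i\Theta/2$ governed by
\begin{equation}\label{model}
 \dot\mu=\Theta\beta-(\Im M)\Theta^{-1}\mu,\quad
 \dot\Sigma=A\Sigma+\Sigma A^{\rT}+C,\quad
 A:=\Theta R-(\Im M)\Theta^{-1}.
\end{equation}
The matrix $A$ satisfies the physical realizability condition
\begin{equation}\label{PR}
 A\Theta+\Theta A^{\rT}+2\Im M=0 .
\end{equation}
We always assume that $S(0)\succ0$, which implies $S(t)\succ0$ for all $t\geqslant0$. The residuals in the Hamiltonian and in the drift are
\[
 V:=H-\widehat H,\qquad \Delta:=i[V,x]=\Theta\partial V .
\]
In terms of these, the CCRs bring (\ref{gen}) to the form
\begin{equation}\label{gen2}
 \cG(Y)=i[V,Y]+\sum_a(\dot\mu+A\xi)_a\circ\partial_aY+\frac12\sum_{a,b}C_{ab}\partial_a\partial_bY .
\end{equation}

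Let $\bE_\gamma$ denote expectation in the state $\gamma$. We have the integration by parts formulas
\begin{equation}\label{stein}
 \bE_\gamma(\xi Y)=S\,\bE_\gamma\partial Y,\qquad
 \bE_\gamma(Y\xi)=\overline S\,\bE_\gamma\partial Y ;
\end{equation}
cf.\ \cite{V}. They amount to the identity $\gamma\xi=-S\partial\gamma$ and its adjoint, which are checked on the Weyl operators $Y=\re^{iv^{\rT}\xi}$ by differentiating the characteristic function. The \emph{self-consistent Gaussian linearization} of \cite{VP} is the linear model with
\begin{equation}\label{GL}
 \beta=\bE_\gamma\partial H,\qquad R=\bE_\gamma\partial\partial^{\rT}H .
\end{equation}
Indeed, (\ref{GL}) means that $\bE_\gamma\partial V=0$ and $\bE_\gamma\partial\partial^{\rT}V=0$. By (\ref{stein}), the operator $V-\bE_\gamma V$ is then orthogonal to all quadratic polynomials, which is the optimality condition in \cite{VP}. For this model, (\ref{stein}) also gives
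\begin{equation}\label{orth}
 \bE_\gamma\Delta=0,\qquad \bE_\gamma(\xi\Delta^{\rT})=0 .
\end{equation}
Sections~\ref{sec:bal}--\ref{sec:loc} apply to an arbitrary linear model.

\section{Entropy balance for a subsystem}\label{sec:bal}

For a set $\La$ of modes with complement $\La^c$, superscripts indicate subvectors, blocks of matrices and reduced states, as in $\xi^\La$, $A^{\La\La^c}$, $S^\La:=S^{\La\La}$ and $\rho^\La$. They are omitted for the whole system. The error in $\La$ is measured by the relative entropy
\[
 D^\La:=\Tr\big(\rho^\La(\ln\rho^\La-\ln\gamma^\La)\big).
\]
Relative entropy is convex and lower semicontinuous, does not increase under partial traces or measurements, and satisfies
\begin{equation}\label{pinsker}
 \|\rho^\La-\gamma^\La\|_1^2\leqslant2D^\La,\qquad
 \big\|\sqrt{\rho^\La}-\sqrt{\gamma^\La}\big\|_2^2\leqslant D^\La,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm; see \cite{OP}.

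In what follows, a parameter $\tau$ ranges over $(-\frac12,\frac12)$, and all integrals in $\tau$ are over this interval. For a Hermitian matrix $G$, let
\[
 G_\tau:=(\tfrac12+\tau)G+(\tfrac12-\tau)\overline G .
\]
This operation preserves matrix inequalities, and $S_\tau=\Sigma+i\tau\Theta$. Similarly, the actual state $\rho$ defines a semi-inner product of operators
\[
 \bra X,Y\ket:=(\tfrac12+\tau)\bE(XY^\dagger)+(\tfrac12-\tau)\bE(Y^\dagger X),
\]
whose dependence on $\tau$ and $t$ is not indicated. Let $\cL_\tau$ be the Hilbert space which it generates from the bounded operators, and let $\cL_\tau^\La$ be the closed subspace generated by the operators acting on $\La$. The entries of $\xi$ and $\Delta$ belong to $\cL_\tau$. For vectors $X$, $Y$ with entries in $\cL_\tau$, we put
\[
 \cov(X,Y):=(\bra X_a,Y_b\ket)_{a,b},\quad
 \bra X,Y\ket:=\Tr\cov(X,Y),\quad
 \|X\|_G^2:=\bra GX,X\ket .
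\]
Let $P:=\Re\bE(\xi\xi^{\rT})$, so that $\cov(\xi,\xi)=P+i\tau\Theta$. For every $\tau$,
\begin{align}
 \dot\Sigma&=AS_\tau+S_\tau A^{\rT}+M_\tau,\label{Sdot}\\
 \dot P&=\cov(A\xi+\Delta,\xi)+\cov(\xi,A\xi+\Delta)+M_\tau.\label{Pdot}
\end{align}
For $\tau=0$, these follow from (\ref{model}) and (\ref{gen2}). The terms proportional to $\tau$ cancel by (\ref{PR}) and the Jacobi identity $[\Delta_a,x_b]+[x_a,\Delta_b]=i[V,[x_a,x_b]]=0$.

The \emph{score} of $\rho^\La$ is the vector $\ell^\La$ with entries in $\cL_\tau^\La$, indexed by the variables of $\La$, such that
\begin{equation}\label{score}
 \bra\ell_a^\La,Y\ket=\bE\,\partial_aY^\dagger:=i\bE(\pi_aY^\dagger)-i\bE(Y^\dagger\pi_a),\qquad Y\in\cL_\tau^\La .
\end{equation}
It exists because the right-hand side is continuous in $Y$ when $|\tau|<\frac12$. Its classical analogue is minus the gradient of the logarithm of the density. By (\ref{stein}), the score equals $(S_\tau^\La)^{-1}\xi^\La$ if $\rho=\gamma$. We therefore define the relative score and the relative Fisher information by
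\[
 s^\La:=(S_\tau^\La)^{-1}\xi^\La-\ell^\La,\qquad
 \cI^\La:=\frac12\int\|s^\La\|_{S_\tau^\La}^2\rd\tau .
\]
For a set $\Gamma$ of modes disjoint from $\La$, we also need the Gaussian regression residual
\[
 \xi^{\Gamma|\La}:=\xi^\Gamma-S_\tau^{\Gamma\La}(S_\tau^\La)^{-1}\xi^\La .
\]
We say that $V$ \emph{splits} over $\La$ if it is the sum of an operator acting on $\La$ and an operator acting on $\La^c$. This is trivially so for the whole system. In this case, (\ref{score}) and the antisymmetry of $\Theta$ give
\begin{equation}\label{div}
 \cov(\ell^\La,\xi^\La)=I,\qquad
 \bra\ell^\La,\Delta^\La\ket=\sum_{a,b}\Theta^\La_{ab}\bE\,\partial_a\partial_bV=0 .
\end{equation}

\begin{lemma}\label{lem:bal}
Suppose $\rho$ is a regular solution and $V$ splits over $\La$. Then $D^\La$ is locally absolutely continuous in time and, for almost all $t$,
\begin{equation}\label{bal}
 \dot D^\La=\int\Big(\Re\bra s^\La,\Delta^\La+A^{\La\La^c}\xi^{\La^c|\La}\ket-\frac12\|s^\La\|_{M_\tau^\La}^2\Big)\rd\tau .
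\end{equation}
Both terms of the integrand are integrable in $(\tau,t)$ on bounded time intervals.
\end{lemma}

\begin{lemma}\label{lem:lsi}
If $\rho\in\fS$, then $D^\La\leqslant\cI^\La$.
\end{lemma}

The proofs are given in Appendices~\ref{app:bal} and~\ref{app:lsi}. Lemma~\ref{lem:lsi} is the logarithmic Sobolev inequality mentioned in the Introduction.

\section{A quantum Girsanov inequality}\label{sec:gir}

In the next theorem, the pair $(B,\Omega)$ can be the one in (\ref{qsde}), or can describe only some of the field channels. If $M\succ0$, the choice $B=I$, $\Omega=M$, $u=\Delta$ is always available.

\begin{theorem}\label{th:gir}
Let $\rho$ be a regular solution. Suppose
\[
 \Delta=Bu,\qquad M\succcurlyeq B\Omega B^{\rT},\qquad \Omega\succ0,
\]
where $B$ is real and $u$ is a vector of symmetric operators of the same class as $H$, with $\bE(u^{\rT}u)$ locally integrable in time. Define a positive definite Hermitian matrix by
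\begin{equation}\label{F}
 F:=\int_{-1/2}^{1/2}(1-2\tau)\,(\Re\Omega+2i\tau\Im\Omega)^{-1}\rd\tau .
\end{equation}
If a constant $\kappa\geqslant0$ satisfies $M\succcurlyeq\kappa S(t)$ for all $t$, then for any $0<\theta\leqslant1$ and almost all $t$,
\begin{equation}\label{gir}
 \dot D\leqslant-(1-\theta)\kappa D+\frac1{2\theta}\bE(u^{\rT}Fu).
\end{equation}
In particular,
\begin{equation}\label{gir1}
 D(t)\leqslant D(0)+\frac12\int_0^t\bE(u^{\rT}Fu)\,\rd t',
\end{equation}
and, if $\kappa>0$,
\begin{equation}\label{gir2}
 D(t)\leqslant\re^{-\kappa t/2}D(0)+\frac2\kappa\sup_{[0,t]}\bE(u^{\rT}Fu).
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:bal} to the whole system. Since $M_\tau\succcurlyeq(1-\theta)\kappa S_\tau+\theta B\Omega_\tau B^{\rT}$, the integrand in (\ref{bal}) does not exceed
\[
 -\frac{(1-\theta)\kappa}2\|s\|_{S_\tau}^2+\Re\bra B^{\rT}s,u\ket-\frac\theta2\|B^{\rT}s\|_{\Omega_\tau}^2
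 \leqslant-\frac{(1-\theta)\kappa}2\|s\|_{S_\tau}^2+\frac1{2\theta}\|u\|_{\Omega_\tau^{-1}}^2 .
\]
By Lemma~\ref{lem:lsi}, the first term on the right integrates to at most $-(1-\theta)\kappa D$. For the second term, let $U:=\bE(uu^{\rT})$, so that $\cov(u,u)=U_\tau$. Since $\Omega_{-\tau}=\overline{\Omega_\tau}=\Omega_\tau^{\rT}$,
\[
 \int\Tr(\Omega_\tau^{-1}U_\tau)\rd\tau=\int(1+2\tau)\Tr(\Omega_\tau^{-1}U)\rd\tau=\Tr(F^{\rT}U)=\bE(u^{\rT}Fu).
\]
This proves (\ref{gir}). The choices $\theta=1$ and $\theta=\frac12$ give (\ref{gir1}) and (\ref{gir2}).
\end{proof}

For real $\Omega$, we have $F=\Omega^{-1}$, and (\ref{gir1}) has exactly the classical form. For the Ito matrix $\Omega=I+iJ/2$ of \cite{VP},
\[
 F=(\ln3)\,I+2i(\ln3-1)J .
\]
With $B=I$ and $\Omega=M$, formula (\ref{F}) supplies a weight for the criterion $\bE(\Delta^{\rT}F\Delta)$ considered in \cite[Section 2]{VP}. With this weight, the criterion, evaluated in the actual state, bounds the error. The theorem places no rank condition on $M$. Hence $x$ may include the variables of a linear coherent controller, provided that the residual is matched by plant channels which do not reach the controller.

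The factor $1/(2\theta)$ in (\ref{gir}) cannot be reduced for any $\theta$. Take $M=\Omega=\kappa S$, $B=I$, $\widehat H=0$ and $\mu=0$, so that $\gamma$ is stationary. Let $H$ be linear, so that $u\in\mR^n$, and let $\rho$ be the state $\gamma$ displaced by a vector $m$. With $G:=\int S_\tau^{-1}\rd\tau$, we have
\[
 \dot m=u-\kappa m/2,\qquad D=m^{\rT}Gm/2,\qquad \Re F=G/\kappa,
\]
where the second equality follows from (\ref{cross}) below. If $u=\theta\kappa m(0)$, both sides of (\ref{gir}) equal $(2\theta-1)\kappa D$ at $t=0$. For $\theta=\frac12$, the state $\rho$ is stationary, and (\ref{gir2}) becomes an equality as $t\to\infty$.

In a steady state, the balance (\ref{bal}) has a further consequence. One weighted second moment is never overestimated, and its excess controls the error of the entire state.

\begin{corollary}\label{cor:st}
Suppose $M\succ0$, the state $\rho$ is a regular steady state, and the linear model is time invariant with $\dot\mu=0$ and $\dot\Sigma=0$. Let $M\succcurlyeq\kappa S$ with $\kappa>0$, and let $F$ be given by (\ref{F}) with $\Omega=M$. Then
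\begin{equation}\label{st}
 \kappa D\leqslant\Tr\big(\Pi(P-\Sigma)\big)\leqslant2\bE(\Delta^{\rT}F\Delta),\qquad
 \Pi:=\frac12\int S_\tau^{-1}M_\tau S_\tau^{-1}\rd\tau\succ0 .
\end{equation}
\end{corollary}

\begin{proof}
Let $\Phi:=\frac12\int\|s\|_{M_\tau}^2\rd\tau$. By Lemma~\ref{lem:lsi}, $\Phi\geqslant\kappa D$. Since $\dot D=0$, Lemma~\ref{lem:bal} shows that $\Phi$ is finite and
\[
 \Phi=\int\Re\bra s,\Delta\ket\rd\tau\leqslant\sqrt{2\Phi\,\bE(\Delta^{\rT}F\Delta)} .
\]
It remains to identify $\Phi$ with the middle term of (\ref{st}). Subtract (\ref{Sdot}) from (\ref{Pdot}), multiply by $S_\tau^{-1}$ and take the trace. Using (\ref{div}), and then (\ref{Sdot}) again, we obtain
\[
 2\Re\bra s,\Delta\ket=-\Tr\big((S_\tau^{-1}A+A^{\rT}S_\tau^{-1})(P-\Sigma)\big)
 =\Tr\big(S_\tau^{-1}M_\tau S_\tau^{-1}(P-\Sigma)\big).\qedhere
\]
\end{proof}

The first inequality in (\ref{st}) does not involve $H$. The reason is that a Hamiltonian cannot change the spectrum of a state, which is also the basis of the stabilizability conditions in \cite{SGB,RG}.

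\section{Localization of the error in networks}\label{sec:loc}

In a large network, the error $D$ is typically proportional to the number of modes. It then says little about any particular node, so we now estimate $D^\La$ directly.

Let the modes be grouped into \emph{sites}, which are the vertices of a finite graph. For a set $\La$ of sites, $\La_r$ consists of the sites at distance at most $r$ from $\La$. We assume that, for some constants $\alpha,\lambda,\sigma>0$ and all $t\geqslant0$:
\begin{itemize}
\item[(N1)] $V$ is a sum of operators $V_j$, each acting on a single site $j$;
\item[(N2)] $A^{jk}=0$ if $\dist(j,k)>1$, and the operator norm of $A^{\La\La^c}$ is at most $\alpha$ for every $\La$;
\item[(N3)] $M\succcurlyeq\lambda I$ and $S\preccurlyeq\sigma I$.
\end{itemize}
Condition (N1) holds for the linearization (\ref{GL}) whenever $H$ is the sum of a quadratic Hamiltonian and arbitrary on-site terms. The other two conditions involve only the linear model. We put
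\[
 e_j:=\bE\big((\Delta^j)^{\rT}\Delta^j\big),\qquad
 \eta:=\Big(1+\frac{\lambda^2}{16\alpha^2\sigma^2}\Big)^{-1},\qquad
 Z:=\max_k\sum_j\eta^{\dist(j,k)} .
\]

\begin{theorem}\label{th:loc}
Suppose $\rho$ is a regular solution and (N1)--(N3) hold. Then for every set $\La$ of sites and all $t\geqslant0$,
\begin{equation}\label{loc}
\begin{split}
 D^\La(t)\leqslant{}&\re^{-\lambda t/(4\sigma)}(1-\eta)\sum_{r\geqslant0}\eta^rD^{\La_r}(0)\\
 &+\frac2\lambda\int_0^t\re^{-\lambda(t-t')/(4\sigma)}\sum_j\eta^{\dist(j,\La)}e_j(t')\,\rd t' .
\end{split}
\end{equation}
In particular, if $\rho(0)=\gamma(0)$, then
\begin{equation}\label{loc1}
 D^\La(t)\leqslant\frac{8\sigma Z}{\lambda^2}\,|\La|\,\max_j\sup_{[0,t]}e_j .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma:=\La_1\setminus\La$, and let $\cP$ be the orthogonal projection of $\cL_\tau$ onto $\cL_\tau^\La$, applied to vectors entrywise. We first bound the boundary term in (\ref{bal}) by an increment of the Fisher information.

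By (\ref{score}), the entries of $\cP\ell^{\La_1}$ in $\La$ form the vector $\ell^\La$. Its entries in $\Gamma$ vanish, because the corresponding $\pi_a$ commute with the operators acting on $\La$. Therefore,
\[
 \cP S_\tau^{\La_1}s^{\La_1}
 =\begin{bmatrix}\xi^\La-S_\tau^\La\ell^\La\\ \cP\xi^\Gamma-S_\tau^{\Gamma\La}\ell^\La\end{bmatrix}
 =\begin{bmatrix}S_\tau^\La s^\La\\ S_\tau^{\Gamma\La}s^\La+\cP\xi^{\Gamma|\La}\end{bmatrix}.
\]
We take the norm of this vector with the weight $(S_\tau^{\La_1})^{-1}$. The projection $\cP$ commutes with numerical matrices, so it does not increase this norm. Block inversion gives
\[
 \|s^{\La_1}\|_{S_\tau^{\La_1}}^2\geqslant\|s^\La\|_{S_\tau^\La}^2+\|\cP\xi^{\Gamma|\La}\|_{T^{-1}}^2,\qquad
 T:=S_\tau^\Gamma-S_\tau^{\Gamma\La}(S_\tau^\La)^{-1}S_\tau^{\La\Gamma}\preccurlyeq\sigma I .
\]
By Lemma~\ref{lem:bal} and (N3), all the Fisher informations are finite for almost all $t$. For such $t$,
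\begin{equation}\label{pyth}
 \int\|\cP\xi^{\Gamma|\La}\|^2\rd\tau\leqslant2\sigma(\cI^{\La_1}-\cI^\La).
\end{equation}

By (N2), only the sites in $\Gamma$ contribute to the boundary term in (\ref{bal}). Since $s^\La=\cP s^\La$, the integrand there does not exceed
\[
 \|s^\La\|\big(\|\Delta^\La\|+\alpha\|\cP\xi^{\Gamma|\La}\|\big)-\frac\lambda2\|s^\La\|^2
 \leqslant-\frac\lambda4\|s^\La\|^2+\frac2\lambda\big(\|\Delta^\La\|^2+\alpha^2\|\cP\xi^{\Gamma|\La}\|^2\big).
\]
Here $\|\Delta^\La\|^2=\sum_{j\in\La}e_j$ and $\int\|s^\La\|^2\rd\tau\geqslant2\cI^\La/\sigma$. Applying this and (\ref{pyth}) to each of the sets $\La_r$, we obtain the hierarchy
\begin{equation}\label{hier}
 \dot D^{\La_r}\leqslant-\frac\lambda{2\sigma}\cI^{\La_r}
 +\frac{4\alpha^2\sigma}\lambda(\cI^{\La_{r+1}}-\cI^{\La_r})+\frac2\lambda\sum_{j\in\La_r}e_j .
\end{equation}

Now sum (\ref{hier}) with the weights $(1-\eta)\eta^r$. The series converge because the sets $\La_r$ stabilize, and
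\[
 \sum_{r\geqslant0}\eta^r(\cI^{\La_{r+1}}-\cI^{\La_r})\leqslant(\eta^{-1}-1)\sum_{r\geqslant0}\eta^r\cI^{\La_r}.
\]
By the choice of $\eta$, the increments absorb at most half of the negative term in (\ref{hier}). In view of Lemma~\ref{lem:lsi}, the function $\Psi:=(1-\eta)\sum_r\eta^rD^{\La_r}$ satisfies
\[
 \dot\Psi\leqslant-\frac\lambda{4\sigma}\Psi+\frac2\lambda\sum_j\eta^{\dist(j,\La)}e_j .
\]
Monotonicity of the relative entropy gives $D^\La\leqslant\Psi$, and (\ref{loc}) follows. Finally, (\ref{loc1}) is obtained from $\sum_j\eta^{\dist(j,\La)}\leqslant Z|\La|$.
\end{proof}

The quantities $e_j$ refer to the actual state. For potentials with a sufficiently small bounded curvature, such as weak cosine potentials, they can be replaced with Gaussian averages. The bound is then computed from the linear model alone.

\begin{corollary}\label{cor:cert}
In Theorem~\ref{th:loc}, let $\rho(0)=\gamma(0)$ and let each site have one mode. Suppose each $V_j$ is a function of $q_j$ with $|V_j''|\leqslant\lambda/(8\sigma\sqrt Z)$ at all times. Then
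\[
 D^\La(t)\leqslant\frac{32\sigma Z}{\lambda^2}\,|\La|\,\max_j\sup_{[0,t]}\bE_\gamma\big(V_j'(q_j)^2\big).
\]
\end{corollary}

\begin{proof}
Let $e:=\max_j\sup_{[0,t]}e_j$, which is finite, and let $\widehat e$ be its counterpart in the state $\gamma$. By Talagrand's inequality \cite{T}, the squared quadratic Wasserstein distance to a normal law of variance at most $\sigma$ does not exceed $2\sigma$ times the relative entropy. Applied to the distributions of $q_j$ in $\rho$ and $\gamma$, together with (\ref{loc1}), it gives
\[
 \sqrt{e_j}\leqslant\sqrt{\widehat e}+\sup|V_j''|\sqrt{2\sigma D^{\{j\}}}\leqslant\sqrt{\widehat e}+\tfrac12\sqrt e
\]
on $[0,t]$. Hence $e\leqslant4\widehat e$, and it remains to use (\ref{loc1}) again.
\end{proof}

\section{Application to quantum Duffing oscillators}\label{sec:duf}

Consider one mode at each point of a finite subset of $\mZ^d$, with the Hamiltonian
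\begin{equation}\label{HD}
 H:=\frac12p^{\rT}p+\frac12q^{\rT}Kq+\sum_j(fq_j^4-g_jq_j).
\end{equation}
The real symmetric matrix $K$ couples only nearest neighbours, and the $g_j$ are constant forces. The matrix $M$ is block diagonal, with blocks $C_j+i\phi\bJ/2$. Thus the damping rate $\phi$ is common to all sites, while the baths may otherwise differ. We assume that, for a constant $c\geqslant1$,
\begin{equation}\label{ass}
 c^{-1}I\preccurlyeq K\preccurlyeq cI,\quad c^{-1}I\preccurlyeq M\preccurlyeq cI,\quad
 \phi\geqslant c^{-1},\quad|g_j|\leqslant c,\quad0<f\leqslant c .
\end{equation}
The coupling between sites need not be small compared with the damping. We consider the initial conditions
\begin{equation}\label{init}
 \rho(0)=\gamma(0),\qquad\max_a|\mu_a(0)|\leqslant c,\qquad0\prec S(0)\preccurlyeq cI .
\end{equation}

\begin{lemma}\label{lem:mom}
Under (\ref{ass}), every initial density operator in $\fS$ gives rise to a unique regular solution, and regular steady states exist. For a solution satisfying (\ref{init}), and also for any regular steady state, the moments $\bE(x_{a_1}\cdots x_{a_k})$ are bounded at all times by a constant which depends only on $k$, $d$ and $c$.
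\end{lemma}

The lemma is proved in Appendix~\ref{app:mom}. We will also use the inequality
\begin{equation}\label{hell}
 |\bE Y-\bE_\gamma Y|\leqslant\Big(\sqrt{\bE(Y^2)}+\sqrt{\bE_\gamma(Y^2)}\Big)\sqrt{D^\La}
\end{equation}
for symmetric polynomials $Y$ in $x^\La$. It follows from (\ref{pinsker}) and the Cauchy--Schwarz inequality, upon writing $\rho-\gamma=\sqrt\rho(\sqrt\rho-\sqrt\gamma)+(\sqrt\rho-\sqrt\gamma)\sqrt\gamma$ for the reduced states.

\begin{theorem}\label{th:lat}
There are constants $f_*,c_*>0$, depending only on $d$ and $c$, with the following property. Suppose (\ref{ass}) and (\ref{init}) hold, $f\leqslant f_*$, and $\gamma$ is the self-consistent Gaussian linearization. Then for all $t\geqslant0$, every set $\La$ of sites and all indices $a,b$,
\begin{equation}\label{lat1}
 D^\La\leqslant c_*|\La|f^2,\qquad\|\rho^\La-\gamma^\La\|_1\leqslant\sqrt{2c_*|\La|}\,f,
\end{equation}
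\begin{equation}\label{lat2}
 |\bE x_a-\mu_a|\leqslant c_*f^2,\qquad
 |\bE(x_a\circ x_b)-\bE x_a\bE x_b-\Sigma_{ab}|\leqslant c_*f^2 .
\end{equation}
\end{theorem}

\begin{proof}
All implied constants depend only on $d$ and $c$. Let $R_0$ be the matrix of the quadratic part of (\ref{HD}), and let $A_0:=\Theta R_0-\phi I/2$. The matrix $\re^{t\Theta R_0}$ preserves the quadratic form $R_0$, so its operator norm is $O(1)$.

The absolute row sums of $\re^{t\Theta R_0}$ are $O((1+t)^{d/2})$. Indeed, the entries within distance $r\geqslant1$ of a given site contribute $O(r^{d/2})$ by the Cauchy--Schwarz inequality. The other entries come from the powers $(\Theta R_0)^k$ with $k>r$. They contribute at most $\sum_{k>r}(vt)^k/k!\leqslant\exp(\re vt-r)$, where $v=O(1)$ bounds the absolute row sums of $\Theta R_0$. It suffices to take $r=1+\re vt$. Thus
\begin{equation}\label{decay}
 \|\re^{tA_0}\|_{\ell^2\to\ell^2}+\|\re^{tA_0}\|_{\ell^\infty\to\ell^\infty}=O(\re^{-\phi t/4}).
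\end{equation}

Let $m_j$ and $v_j$ be the mean and variance of $q_j$ in the state $\gamma$. By (\ref{GL}), the only nonzero entries of $A-A_0$ are $-12f(m_j^2+v_j)$, in the positions $(p_j,q_j)$. Those of $\dot\mu-A_0\mu$ are $g_j-4f(m_j^3+3m_jv_j)$. By (\ref{decay}) and variation of constants in (\ref{model}), the function $y(t):=\sup_{[0,t]}(\max_a|\mu_a|+\|\Sigma\|_{\ell^2\to\ell^2})$ satisfies
\[
 y\leqslant O(1)+O(f)(1+y)^3 .
\]
By continuity, if $f_*$ is small enough, the linearization exists for all times and $y=O(1)$. Hence (N1)--(N3) hold with constants depending only on $d$ and $c$. Also, $Z\leqslant\sum_{j\in\mZ^d}\eta^{|j|}=O(1)$, where $|j|$ is the $\ell^1$-norm.

With $\chi_j:=q_j-m_j$, the only nonzero entry of $\Delta^j$ is
\[
 -4f\big(\chi_j^3-3v_j\chi_j+3m_j(\chi_j^2-v_j)\big).
\]
Lemma~\ref{lem:mom} gives $e_j=O(f^2)$, so that (\ref{lat1}) follows from (\ref{loc1}) and (\ref{pinsker}).

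The polynomials $\Delta_a$ and $\Delta_a\circ\xi_b$ involve at most two sites and have coefficients $O(f)$. Their Gaussian averages vanish by (\ref{orth}). Therefore, (\ref{hell}), (\ref{lat1}) and Lemma~\ref{lem:mom} imply that
\[
 \bE\Delta_a=O(f^2),\qquad\bE(\Delta_a\circ\xi_b)=O(f^2).
\]
In view of (\ref{gen2}), (\ref{Sdot}) and (\ref{Pdot}), the errors $\bE\xi$ and $X:=P-\Sigma$ start from zero and satisfy
\[
 \frac{\rd}{\rd t}\bE\xi=A\bE\xi+O(f^2),\qquad\dot X=AX+XA^{\rT}+O(f^2)
\]
entrywise. Let $\varepsilon$ be the largest modulus of their entries on $[0,t]$. Variation of constants with (\ref{decay}) gives $\varepsilon\leqslant O(f)\varepsilon+O(f^2)$. This proves (\ref{lat2}) after a further reduction of $f_*$.
\end{proof}

We now return to the example of \cite[Section 6]{VP}. This is a single oscillator with $K=\omega_0^2>0$, $g=0$, $\phi>0$ and $M=C+i\phi\bJ/2\succ0$, where $C=(c_{ab})$. As shown there, the admissible steady state of the linearization has $\mu=0$ and $\Sigma=(\sigma_{ab})$, where $\sigma_{11}$ is the positive root of
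\begin{equation}\label{root}
 24f\sigma_{11}^2+b_1\sigma_{11}=b_0,
\end{equation}
\[
 b_1:=2\omega_0^2+\frac{\phi^2}2-\frac{12fc_{11}}\phi,\qquad
 b_0:=\frac{(\omega_0^2+\phi^2/2)c_{11}+c_{22}+\phi c_{12}}\phi>0 .
\]

\begin{theorem}\label{th:one}
For this oscillator and any $f>0$, the second moment matrix $P=\Re\bE(xx^{\rT})$ of every regular steady state satisfies
\begin{equation}\label{one}
 P=\Sigma+\delta\,\Xi,\qquad
 \Xi:=\begin{bmatrix}1&\phi/2\\ \phi/2&\phi^2/4+6fc_{11}/\phi\end{bmatrix},\qquad0<\delta<2\sigma_{11}.
\end{equation}
In particular, $P\succ\Sigma$ and $\sigma_{11}<\bE(q^2)<3\sigma_{11}$. As $f\to0$ with the other parameters fixed, both $\delta$ and $D$ lie between two positive multiples of $f^2$.
\end{theorem}

\begin{proof}
Let $T:=\omega_0^2P_{11}+4f\bE(q^4)$. The averages of $\cG(q^2)$, $\cG(q\circ p)$ and $\cG(H)$ vanish, which means that
\begin{gather*}
 2P_{12}=\phi P_{11}-c_{11},\qquad P_{22}=T+\phi P_{12}-c_{12},\\
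 \phi(P_{22}+T)=c_{11}(\omega_0^2+12fP_{11})+c_{22}.
\end{gather*}
The algebraic Lyapunov equation for $\Sigma$ is equivalent to the same three equations, with $\Sigma$ in place of $P$ and $3\sigma_{11}^2$ in place of $\bE(q^4)$. Eliminating $T$ from both systems and subtracting them, we obtain $P-\Sigma=\delta\,\Xi$ with $\delta:=P_{11}-\sigma_{11}$.

Eliminating $P_{12}$ and $P_{22}$ instead gives $8f\bE(q^4)+b_1P_{11}=b_0$. Since $\bE(q^4)\geqslant P_{11}^2$, the number $v:=P_{11}/3$ satisfies $24fv^2+b_1v\leqslant b_0/3<b_0$. Comparison with (\ref{root}) yields $v<\sigma_{11}$, that is, $\delta<2\sigma_{11}$.

By Corollary~\ref{cor:st},
\begin{equation}\label{two}
 \kappa D\leqslant\delta\Tr(\Pi\Xi)\leqslant2\bE(\Delta^{\rT}F\Delta),
\end{equation}
where $\Tr(\Pi\Xi)>0$. To bound $D$ from below, let $Y:=\cG(q^3\circ p)$, so that $\bE Y=0$. The state $\gamma$ is stationary for the linear model, and $V=f(q^4-6\sigma_{11}q^2)$. Hence
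\[
 \bE_\gamma Y=\bE_\gamma\big(i[V,q^3\circ p]\big)=-4f\bE_\gamma(q^6-3\sigma_{11}q^4)=-24f\sigma_{11}^3\ne0 .
\]
Thus $D>0$, and (\ref{two}) gives $\delta>0$.

As $f\to0$, the matrices $S$ and $\Pi$ have positive definite limits, $\Tr(\Pi\Xi)$ has a positive limit, and $\kappa$ can be kept fixed. By Lemma~\ref{lem:mom}, the right-hand side of (\ref{two}) is $O(f^2)$, while (\ref{hell}), applied to $Y$, bounds $D$ from below by a positive multiple of $f^2$.
\end{proof}

The last assertion shows that the orders of the entropy and covariance bounds in Theorem~\ref{th:lat} are optimal. Take uncoupled identical oscillators, started in the steady state of the linearization. Then $D^\La=|\La|D^{\{j\}}$. By Lemma~\ref{lem:mom}, the time averages of $\rho^{\{j\}}$ accumulate in $\fS$ at a regular steady state. By convexity and lower semicontinuity, the suprema over time of $D^{\{j\}}$ and of the covariance error are at least their values in that state.

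\section{Conclusion}\label{sec:con}

We have shown that the mean square residual of a linear model controls the relative entropy between the actual and linearized quantum states, with the weight (\ref{F}) and a sharp constant. For on-site nonlinearities, this control is local in space and time. It justifies the self-consistent Gaussian linearization of weakly anharmonic Duffing lattices for all times, with a range of validity and an accuracy which do not depend on the size of the lattice.

The results have three limitations. First, the residual must enter through channels with a positive definite Ito matrix. The weight $F$ diverges logarithmically as these channels approach the vacuum, where the Gaussian state can be pure and the relative entropy infinite. Second, Theorem~\ref{th:loc} does not cover nonlinear interactions between sites, although Theorem~\ref{th:gir} does. Third, the bound (\ref{loc}) shows that the initial discrepancy is forgotten only up to the size of the residuals. It does not establish uniqueness of the actual steady state.

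\appendix
\section*{Appendices}
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:bal}}\label{app:bal}

Let $\varrho:=\rho^\La$ and $\ell:=\ell^\La$. We write $D^\La=\mathsf K-\mathsf S$, where $\mathsf K:=-\Tr(\varrho\ln\gamma^\La)$ and $\mathsf S:=-\Tr(\varrho\ln\varrho)$. Both are finite because the second moments are finite. We differentiate them in turn.

\paragraph{The entropy.}
By (\ref{gen2}) and the splitting of $V$, for an operator $Y$ acting on $\La$,
\begin{equation}\label{split}
 \cG(Y)=\cG^\La(Y)+\sum_ay_a\partial_aY,\qquad y:=A^{\La\La^c}\xi^{\La^c}.
\end{equation}
Here $\cG^\La$ has the form (\ref{gen}), with the matrix $M^\La$ and a Hamiltonian acting on $\La$. Write $M^\La=\sum_v\overline vv^{\rT}$ as a finite sum over complex vectors, and put $L_v:=v^{\rT}\pi^\La$. The dissipative part of $\cG^\La(Y)$ is $\sum_v(L_v^\dagger YL_v-(L_v^\dagger L_v)\circ Y)$, and the CCRs give $\sum_v[L_v^\dagger,L_v]=\Tr A^\La$.

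Let $r_j$ be the eigenvalues of $\varrho$, and put $r_{jk}:=(\frac12+\tau)r_j+(\frac12-\tau)r_k$. Matrix entries refer to an eigenbasis of $\varrho$. The eigenvectors with $r_j>0$ are Schwartz functions, and pairs with $r_j=r_k=0$ are omitted from all sums. On $\cL_\tau^\La$, we have $\bra X,Y\ket=\sum_{j,k}r_{jk}X_{jk}\overline{Y_{jk}}$. Hence (\ref{score}) gives
\begin{equation}\label{ellmat}
 (\ell_a)_{jk}=\frac{i(r_j-r_k)}{r_{jk}}(\pi_a)_{jk},\qquad
 \|\ell_a\|^2\leqslant\frac{2\bE(\pi_a^2)}{\frac12-|\tau|}.
\end{equation}
In particular, $\|\ell\|$ is integrable in $\tau$, locally uniformly in time.

For $\epsilon>0$, let $\psi(r):=\int_0^r\ln(1+v/\epsilon)\rd v$ and $Y:=\psi'(\varrho)$. Then
\[
 \frac{\rd}{\rd t}\Tr\psi(\varrho)=\Tr(Y\dot\varrho).
\]
This holds for polynomials vanishing at zero, and extends to $\psi$ by uniform approximation of $\psi'$ on $[0,1]$. As $\epsilon\downarrow0$, the quantity $\Tr\psi(\varrho)+\ln\epsilon+1$ tends to $-\mathsf S$. We integrate over a time interval and pass to the limit in each contribution from (\ref{split}).

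The Hamiltonian contributes nothing, since $Y$ commutes with $\varrho$. The dissipative part contributes
\[
 \sum_{v,j,k}|(L_v)_{jk}|^2\,r_k\ln\frac{r_j+\epsilon}{r_k+\epsilon}.
\]
The terms with $r_j>r_k$ are dominated by the summable terms $|(L_v)_{jk}|^2r_j$. The other terms are nonpositive and monotone in $\epsilon$. The limit can therefore be taken under the sum and the time integral. By the elementary identity
\[
 r_k\ln\frac{r_k}{r_j}=r_k-r_j+\int\Big(\frac12+\tau\Big)\frac{(r_j-r_k)^2}{r_{jk}}\rd\tau
\]
and (\ref{ellmat}), the limit equals
\[
 -\Tr A^\La-\int\Big(\frac12+\tau\Big)\|\ell\|_{M^\La}^2\rd\tau
 =-\Tr A^\La-\frac12\int\|\ell\|_{M_\tau^\La}^2\rd\tau .
\]
The last equality holds because changing the sign of $\tau$ replaces each $\ell_a$ with its adjoint, and $\cov(\ell,\ell)$ with its complex conjugate.

For the last term of (\ref{split}), note that
\[
 (\partial_aY)_{jk}=-\int(\ell_a)_{jk}\frac{r_{jk}}{r_{jk}+\epsilon}\rd\tau .
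\]
Since $y_a$ acts on $\La^c$, we have $\bE(y_aX)=\bra X,y_a\ket$ for every $\tau$ and every $X\in\cL_\tau^\La$. By (\ref{ellmat}) and dominated convergence, this contribution tends to $-\int\bra\ell,y\ket\rd\tau$, which is real.

By (\ref{div}), $\Tr A^\La=\bra\ell,A^\La\xi^\La\ket$. We have thus obtained the time-integrated form of
\begin{equation}\label{ent}
 \dot{\mathsf S}=\int\Big(\frac12\|\ell\|_{M_\tau^\La}^2+\Re\bra\ell,(A\xi)^\La\ket\Big)\rd\tau .
\end{equation}
The first term is nonnegative and all other terms of the integrated identity are finite. Hence this term is integrable in $(\tau,t)$, and $\mathsf S$ is locally absolutely continuous.

\paragraph{The cross entropy.}
Let $Q:=(S_\tau^\La)^{-1}$ and $z:=Q\xi^\La$. Then
\begin{equation}\label{cross}
 \mathsf K=\frac12\int\Big(\Tr\big(Q(P^\La+i\tau\Theta^\La)\big)+\ln\det S_\tau^\La\Big)\rd\tau .
\end{equation}
Indeed, both sides are invariant under symplectic changes of variables. By Williamson's theorem, it suffices to consider one mode with $\Sigma=\varsigma I_2$, $\varsigma>\frac12$. In this case, both sides equal
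\[
 \frac{\Tr P}2\ln\frac{\varsigma+1/2}{\varsigma-1/2}+\frac12\ln\Big(\varsigma^2-\frac14\Big).
\]
Put $\widehat A:=(AS_\tau)^\La Q$, so that (\ref{Sdot}) gives $\dot\Sigma^\La=\widehat AQ^{-1}+Q^{-1}\widehat A^*+M_\tau^\La$. Differentiating (\ref{cross}), and using (\ref{Pdot}), we obtain
\begin{align*}
 \dot{\mathsf K}
 &=\frac12\int\Tr\Big(Q\dot P^\La+\big(Q-\cov(z,z)\big)\dot\Sigma^\La\Big)\rd\tau\\
 &=\int\Big(\Re\bra z,(A\xi)^\La+\Delta^\La-\widehat A\xi^\La\ket+\Re\Tr\widehat A+\Tr(QM_\tau^\La)-\frac12\|z\|_{M_\tau^\La}^2\Big)\rd\tau .
\end{align*}
By (\ref{div}),
\[
 \Re\Tr\widehat A=\Re\bra\ell,\widehat A\xi^\La\ket,\qquad
 \Tr(QM_\tau^\La)=\bra M_\tau^\La\ell,z\ket,\qquad\bra\ell,\Delta^\La\ket=0 .
\]
Subtracting (\ref{ent}) now yields (\ref{bal}), because $s^\La=z-\ell$ and $(A\xi)^\La-\widehat A\xi^\La=A^{\La\La^c}\xi^{\La^c|\La}$. \qed

\section{Proof of Lemma~\ref{lem:lsi}}\label{app:lsi}

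We use the beam splitter form of Stam's argument; cf.\ \cite{KS}. It suffices to consider the whole system, with fixed states $\rho$, $\gamma$ and $\mu=0$. Let $\zeta$ be the variables of an independent copy of the system in the state $\gamma$, and let $\rho_t$ be the state of
\[
 \xi_t:=\re^{-t/2}\xi+\sqrt{1-\re^{-t}}\,\zeta .
\]
This vector satisfies the CCRs, and $\rho_t$ is a regular solution for $H=0$ and $M=S$. The state $\gamma$ is stationary for the corresponding linear model, with $\Delta=0$. By Lemma~\ref{lem:bal}, the relative entropy $D_t$ and Fisher information $\cI_t$ of $\rho_t$ with respect to $\gamma$ satisfy $\dot D_t=-\cI_t$.

The Weyl operators $\re^{iv^{\rT}\xi_t}$ factorize over the two copies and are total in the Hilbert space associated with $\rho_t$. Testing (\ref{score}) on them, and using (\ref{stein}) for the second copy, shows that the score of $\rho_t$ is the orthogonal projection of
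\[
 \re^{-t/2}\ell+\sqrt{1-\re^{-t}}\,S_\tau^{-1}\zeta
\]
onto that space. The relative score of $\rho_t$ is therefore the projection of $\re^{-t/2}s$, and $\cI_t\leqslant\re^{-t}\cI_0$.

As $t\to\infty$, the characteristic function and the second moments of $\rho_t$ converge to those of $\gamma$. Thus $\rho_t\to\gamma$ in trace norm, the cross entropy converges, and lower semicontinuity of the von Neumann entropy gives $D_t\to0$. Hence $D_0=\int_0^\infty\cI_t\rd t\leqslant\cI_0$. \qed

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

The expectation of a polynomial in $x$ is the integral of its anti-Wick symbol against the Husimi measure of the state. This is a probability measure, obtained by convolving the Wigner function with the centred normal law of covariance $I/2$. A polynomial with a nonnegative anti-Wick symbol is therefore a nonnegative operator. On Weyl symbols, the generator (\ref{gen}) for (\ref{HD}) acts as
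\begin{equation}\label{weyl}
 \cG_1+\sum_j\big(g_j\partial_{p_j}+fq_j\partial_{p_j}^3\big)+\frac12\partial^{\rT}C\partial,
\end{equation}
where
\[
 \cG_1:=\sum_j\Big(p_j\partial_{q_j}-\big((Kq)_j+4fq_j^3\big)\partial_{p_j}\Big)-\frac\phi2x^{\rT}\partial .
\]
We assign weight 1 to each position and weight 2 to each momentum.

\paragraph{Existence and uniqueness.}
In this part, constants may depend on the lattice and on $f$. Add a constant to $H$ so that $H\geqslant1$. A change of ordering alters a polynomial only by terms of lower weight. The leading part of the anti-Wick symbol of $H^k$ is thus $(|p|^2/2+f\sum_jq_j^4)^k$, which is positive away from the origin. Hence every symmetric polynomial of weight at most $4k$ is bounded by a multiple of $H^k$. This applies to $N^k$. It also applies to $\cG(H^k)$, because $[H,H^k]=0$ and the dissipative part of (\ref{weyl}) does not increase weights.

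The eigenfunctions of $H$ are Schwartz functions and form a basis, so the unitary evolution preserves $\fS$ and conserves all $\bE(H^k)$. The purely dissipative evolution is Gaussian and also preserves $\fS$. Along it, $\bE(H^k)$ grows at a bounded exponential rate. Alternate the two evolutions, at double speed, on intervals of length $\epsilon$. The resulting curves and their derivatives are bounded in $\fS$ on finite time intervals, uniformly in $\epsilon$. Bounded subsets of $\fS$ are relatively compact. By the Arzel\`a--Ascoli theorem, a subsequence converges as $\epsilon\to0$. The limit satisfies the integrated master equation, and so is a regular solution.

The difference $X$ of two regular solutions satisfies
\[
 \frac{\rd}{\rd t}\|X\|_2^2=\nu\phi\|X\|_2^2-\sum_v\|[L_v,X]\|_2^2,
\]
with $L_v$ as in Appendix~\ref{app:bal}. This implies uniqueness.

\paragraph{Uniform moments.}
From now on, implied constants depend only on $k$, $d$ and $c$. The action of $\cG$ on anti-Wick symbols is obtained from (\ref{weyl}) by replacing $x$ with $x-\partial/2$ in the coefficients. The result is $\cG_1+\cG_2$, where $\cG_2$ contains, for each site $j$, a bounded number of terms with bounded constant coefficients. They are of three kinds:
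\begin{itemize}
\item[(i)] $\partial_{p_j}$;
\item[(ii)] second derivatives in the variables of $j$ and its neighbours;
\item[(iii)] $fq_j^m\partial_{q_j}^l\partial_{p_j}^r$, with $m\leqslant2$, $l+r\leqslant4$ and $l+2r\geqslant m+1$.
\end{itemize}
Fix a site $j_0$, let $w_j:=\re^{-\epsilon|j-j_0|}$ with $0<\epsilon\leqslant1$, and consider the function
\[
 h:=1+\sum_jw_j\Big(\frac{p_j^2}2+fq_j^4\Big)+\frac12\sum_{j,l}\sqrt{w_jw_l}\,K_{jl}q_jq_l
\]
on $\mR^n$. It is comparable to $1+\sum_jw_j(p_j^2+q_j^2+fq_j^4)$. The quartic terms cancel in the Hamiltonian part of $\cG_1h$, and $x^{\rT}\partial h\geqslant2(h-1)$. Therefore,
\[
 \cG_1h\leqslant\sum_{j,l}(\sqrt{w_jw_l}-w_j)K_{jl}p_jq_l-\phi(h-1)\leqslant-\frac\phi2h+\phi
\]
if $\epsilon$ is fixed small enough in terms of $d$ and $c$, since the sum is $O(\epsilon h)$.

Put $\theta_j:=(w_j/h)^{1/4}\leqslant1$. Then $|p_j|+|q_j|=O(\theta_j^{-2})$, and $f|q_j|^m=O(\theta_j^{-m})$ for $m\leqslant4$. The weights $w_j$ at neighbouring sites are comparable. It follows that a derivative of $h$ of total weight $r$, in the variables of $j$ and its neighbours, is $O(h\theta_j^r)$. By the Leibniz rule, the same derivative of $h^k$ is $O(h^k\theta_j^r)$. Each of the terms (i)--(iii), applied to $h^k$, is thus $O(h^k\theta_j)$. Since $\sum_jw_j^{1/4}=O(1)$,
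\[
 (\cG_1+\cG_2)h^k\leqslant-\frac{k\phi}2h^k+O(h^{k-1/4})\leqslant-\frac{k\phi}4h^k+O(1).
\]

Under (\ref{init}), the Husimi average of $h^k$ is initially $O(1)$, by Minkowski's inequality and the summability of the $w_j$. The last inequality keeps it $O(1)$ at all times, and gives the same bound in any regular steady state. Since $h$ dominates a multiple of $q_{j_0}^2+p_{j_0}^2$ and $j_0$ is arbitrary, H\"older's inequality bounds all mixed Husimi moments. This bounds the moments of $x$.

Finally, the time averages of a solution satisfying (\ref{init}) are bounded in $\fS$. Any of their limit points, as the averaging time tends to infinity, is a regular steady state. \qed

\end{document}
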